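\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\av}{av}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Best Worst-Case Exponent of Quasidifferential Descent\\ with Steps in $[0,1]$ Is $2/3$ in the Problem of\\ Bringing a Linear System from One Point to Another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies how fast Fominyh's quasidifferential descent method can be made by the choice of its steps. The method minimizes a penalty functional in which the trajectory and its derivative are separate variables; the descent directions are assumed to be exact. For a solvable problem of bringing a linear system from one point to another with controls from a parallelepiped, $K$ predetermined steps from $[0,1]$ reduce the functional to $O(K^{-2/3})$, whereas the classical subgradient estimate is $O(K^{-1/2})$. The constant depends only on the dimensions, the horizon, a bound on the matrices and the initial distance to a solution. The exponent cannot be improved. For each $K$ we construct a time-invariant problem with three states and three controls, with all these parameters bounded independently of $K$, on which no $K$ steps from $[0,1]$ give less than $cK^{-2/3}$, even if they are chosen with full knowledge of the problem. The upper bound extends to a class of convex Lagrange problems. In this class there is a single problem on which the error is at least $cK^{-2/3}(1+\ln K)^{-2}$ for all $K$ and arbitrary nonnegative steps. On another family from the class, the error cannot be made less than $cK^{-1/2}$ if the variables are not separated.
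\end{abstract}

\section{Introduction}

Descent methods in function spaces solve a control problem without first replacing it by a difference scheme. When the functional is nonsmooth, such a method may need very many iterations. It is then important to know whether this is caused by the rule for the steps, which is easy to change, or by the directions themselves. This paper answers the question, in the worst-case sense and for linear systems, for the method of \citet{F1}.

That method rests on the quasidifferential calculus of \citet{DR}. The control problem is replaced by minimization of a penalty functional in which the trajectory $x$ and its derivative $z$ are separate variables, tied by a quadratic term (see also \citealp{F2}). All nonsmooth terms then act pointwise in time, so the steepest descent direction is found at each moment independently. The step is obtained by one-dimensional minimization, over $[0,1]$ in the reported computations. \citet{F1} names the large number of iterations as the main drawback of the method and gives no rate of convergence.

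Let us recall what follows from the literature. For a linear system the functional is convex and the method is a subgradient method. For nonsmooth convex functions exact line search may jam \citep{DM}. Suitable predetermined steps give the error $O(K^{-1/2})$ after $K$ iterations \citep{Shor}, which is optimal for general Lipschitz convex functions in high dimension \citep{NY}. The same order holds for the last iterate \citep{JNN,ZG}; see \citet{BCCP} for the last iterate in finite dimension. Faster rates hold under growth conditions \citep{JM}, but they involve the growth constant, which degenerates for poorly controllable systems. For the sum of a simple nonsmooth function and a smooth one, faster rates are also obtained by changing the iteration, either to a proximal one \citep{BT} or by treating the crossings of the kinks specially \citep{SC}. For smooth convex functions the best rate of gradient descent with predetermined steps is now known \citep{JH}. We know of no corresponding result for the functional of \citet{F1}.

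Four results are obtained below, all for exact descent directions.
\begin{enumerate}
\item For solvable linear point-to-point problems, explicit steps from $[0,1]$ give the error $O(K^{-2/3})$ at the last iterate. No controllability or growth assumption is used. The bound holds for every convex functional which attains its minimum and is the sum of a smooth term and a pointwise polyhedral term whose kinks meet at angles bounded away from zero (Theorem~\ref{up}, Corollary~\ref{cor}).
\item For each $K$ there is a linear point-to-point problem with three states and three controls, with uniformly bounded data, on which all steps from $[0,1]$ leave an error of at least $cK^{-2/3}$ (Theorem~\ref{low1}). The problem is fixed before the steps are chosen, so line searches, random steps and all adaptive rules are covered.
\item For one fixed Lagrange problem the same lower bound holds for all $K$, up to a logarithmic factor, with no upper limit on the steps (Theorem~\ref{low2}).
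\item There is a family of Lagrange problems covered by the upper bound on which the functional \emph{without} separation of $x$ and $z$ admits only the classical exponent $1/2$ (Theorem~\ref{low3}).
\end{enumerate}
The upper bound requires convexity and is not claimed for nonlinear systems. The lower bounds apply to every wider class of problems, in particular to that of \citet{F1}.

The main idea of the upper bound is to measure the distance not to a minimum point but to a small convex set around it. The set is shaped so that oscillations across the kinks do not increase this distance. Sets of this type were introduced by \citet{DI} for the Skorokhod problem, and a related insensitivity of polyhedral subgradient flows to perturbations was proved by \citet{STG}. The halving schedule of steps is that of \citet{JNN}, and comparison with an earlier iterate is a device of \citet{SZ}. The final balance between terms of orders $1/(Kh)$ and $h^2$ is familiar from error-feedback methods \citep{SK}.

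\section{Basic Definitions and Notation}

The notation is collected in this section. Section 3 states the problem, and Section 4 places it in a general class of variational problems. The auxiliary convex set is constructed in Section 5. Section 6 proves the upper bound, and Section 7 gives the three examples with lower bounds. Section 8 discusses the scope of the results, and Section 9 concludes.

The Euclidean norm is $|\cdot|$, and $s_+=\max\{s,0\}$. Let $X=L^2_d[0,T]$ be the space of square summable $d$-dimensional vector-functions, with the norm $\|\cdot\|$. Scalar products in both spaces are written $\langle\cdot,\cdot\rangle$. Put
$$
(Vz)(t)=\int_0^t z(\tau)\,d\tau,\qquad (V^*z)(t)=\int_t^T z(\tau)\,d\tau,\qquad \av z=\frac1T\int_0^T z(\tau)\,d\tau .
$$

All functionals below are convex and continuous. Such a functional $\Phi$ has the quasidifferential $[\partial\Phi(w),\{0\}]$, where $\partial\Phi$ is the subdifferential of convex analysis. Its (not normed) quasidifferential descent direction $G(w)$ is minus the element of least norm of $\partial\Phi(w)$. The \emph{quasidifferential descent method} with steps $\gamma_k\geqslant0$ is
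\begin{equation}\label{method}
w_{(k+1)}=w_{(k)}+\gamma_kG(w_{(k)}),\qquad k=0,1,\dots
\end{equation}
When a single iteration is considered, the index is omitted and a prime marks the next iterate.

We use the following standard fact \citep{Rock}. Let $\varphi(\xi,t)$ be convex and $M$-Lipschitz in $\xi\in\R^d$ and measurable in $t$, with $\varphi(0,\cdot)$ summable. Then the subdifferential of $\int_0^T\varphi(w(t),t)\,dt$ in $X$ consists of all measurable selections of $t\mapsto\partial\varphi(w(t),t)$.

\section{Statement of the Problem}

Consider the problem of finding a control for which
\begin{equation}\label{sys}
\dot x=A(t)x+B(t)u+c(t),\quad x(0)=x_0,\quad x(T)=x_T,\quad \underline u_j\leqslant u_j(t)\leqslant\overline u_j,\quad j=\overline{1,m}.
\end{equation}
Here $x\in\R^n$, $u\in\R^m$, and $A,B,c$ are continuous. A solution is assumed to exist. Put $w=(x,z,u)$, $d=2n+m$ and $r=z-Ax-Bu-c$. The functional of \citet{F1} is
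\begin{equation}\label{I}
\begin{split}
I(w)={}&\int_0^T\Big(\sum_{i=1}^n|r_i|+\sum_{j=1}^m\big((u_j-\overline u_j)_++(\underline u_j-u_j)_+\big)\Big)dt\\
&+\frac12\Big|x_0+\int_0^Tz\,dt-x_T\Big|^2+\frac12\|x-x_0-Vz\|^2 .
\end{split}
\end{equation}
Its minimum is zero and is attained exactly at the solutions of (\ref{sys}), with $z=\dot x$. In the Lagrange problem an integral $J(w)=\int_0^Tf_0(w(t),t)\,dt$ is also given, and the method is applied to $J+\lambda I$ with $\lambda>0$. If the right endpoint or a control is unrestricted, the corresponding terms of $I$ are dropped.

\medskip
\noindent{\bf Step Choice Problem.} Find the order in $K$ of the smallest error that $K$ iterations of (\ref{method}) can guarantee when the steps are chosen in the best possible way.

\section{Reduction to a General Variational Problem}

Let $\kappa\in(0,1]$. Call a finite family of unit vectors $n_1,\dots,n_l\in\R^d$ \emph{$\kappa$-regular} if the distance from each $n_i$ to the span of each subfamily is either zero or at least $\kappa$. Call $\varphi\colon\R^d\to\R$ \emph{polyhedral with the normals $n_i$} if it is convex and there are finitely many hyperplanes, each orthogonal to some $n_i$, such that $\varphi$ is affine on every component (\emph{cell}) of the complement of their union.

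Denote by $\mathcal F(M,\kappa,L)$ the class of functionals
\begin{equation}\label{class}
\Phi(w)=P(w)+Q(w),\qquad P(w)=\int_0^T\varphi(w(t),t)\,dt,
\end{equation}
which attain their minimum on $X$ and satisfy two conditions.
\begin{enumerate}
\item[1)] The function $\varphi$ is measurable in $t$, and $\varphi(0,\cdot)$ is summable. Each $\varphi(\cdot,t)$ is $M$-Lipschitz and polyhedral with a $\kappa$-regular family of normals $n_1(t),\dots,n_l(t)$, measurable in $t$.
\item[2)] The functional $Q$ is convex and has an $L$-Lipschitz gradient on $X$.
\end{enumerate}

\begin{lemma}\label{member}
Let $|A(t)|+|B(t)|\leqslant a_0$ on $[0,T]$ in the operator norm. Then $I\in\mathcal F(M,\kappa,L)$ with
$$
M=n(1+a_0)+m,\qquad \kappa=(1+a_0)^{-2},\qquad L=1+T+T^2 .
$$
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the first and the second lines of (\ref{I}). The value of $L$ follows from $\|V\|\leqslant T$ and $|\int_0^Tz\,dt|^2\leqslant T\|z\|^2$. Before normalization the normals are $(-A_i,e_i,-B_i)$ and $(0,0,e_j)$, where $A_i,B_i$ are rows and $e_i,e_j$ are coordinate vectors. Their lengths are at most $1+a_0$, which gives $M$. Their combination with the coefficient vectors $\alpha,\beta$ is $v=(-A^\top\alpha,\alpha,\beta-B^\top\alpha)$, so $|\alpha|\leqslant|v|$ and $|\beta|\leqslant(1+a_0)|v|$. Hence each of them is at distance at least $(1+a_0)^{-1}$ from the span of the others. Normalization gives $\kappa$.
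\end{proof}

\begin{remark}\label{lagr}
Suppose that $J+\lambda I$ attains its minimum. If $f_0$ is continuous and is convex in $w$ with a gradient that is Lipschitz uniformly in $t$, then $J$ can be included in $Q$, so $J+\lambda I$ belongs to a class $\mathcal F(M,\kappa,L)$. If $A$ and $B$ are constant, one may also add to $f_0$ a maximum of finitely many affine functions of $w$ with constant slopes, since every fixed finite family of normals is $\kappa$-regular for some $\kappa$.
\end{remark}

\section{An Auxiliary Convex Set}

Define the numbers
$$
\rho_0=0,\qquad \rho_{j+1}^2=\rho_j^2+\kappa^{-2}(\rho_j+2)^2,\qquad R=R(d,\kappa)=\sqrt{\rho_d^2+1}.
$$
For a $\kappa$-regular family $n_1,\dots,n_l$, let $\mathcal E$ be the set of spans of its subfamilies, including $\{0\}$. Put
\begin{equation}\label{omega}
\Omega=\big\{b\in\R^d\ \big|\ \dist(b,E)^2+\rho_{\dim E}^2\leqslant R^2\ \text{ for all }E\in\mathcal E\big\}.
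\end{equation}
This convex compact set contains the unit ball and lies in the ball of radius $R$. It has the following property, of the kind considered by \citet{DI}.

\begin{lemma}\label{set}
Let $p$ belong to the normal cone of $\Omega$ at $b\in\Omega$. If $\langle n_i,p\rangle\neq0$, then $\langle n_i,b\rangle$ has the same sign as $\langle n_i,p\rangle$, and $|\langle n_i,b\rangle|\geqslant2$.
\end{lemma}

\begin{proof}
Let $p_E$ be the component of $b$ orthogonal to $E$. The inequalities in (\ref{omega}) are strict at zero, so $p$ is a nonnegative combination of the vectors $p_E$ over those $E$ whose inequality is active at $b$. It therefore suffices to prove the assertion for one such vector $p_E$.

Let $j=\dim E$, so that $|p_E|^2=R^2-\rho_j^2$. Since $|b|\leqslant R$, we have $|b-p_E|\leqslant\rho_j$. If $\langle n_i,p_E\rangle\ne0$, then $n_i\notin E$, and the inequality for $E+\R n_i$ reads
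$$
|p_E|^2-\frac{\langle n_i,p_E\rangle^2}{\dist(n_i,E)^2}\leqslant R^2-\rho_{j+1}^2 .
$$
As $\dist(n_i,E)\geqslant\kappa$, this gives $|\langle n_i,p_E\rangle|\geqslant\rho_j+2$. The number $\langle n_i,b\rangle$ differs from $\langle n_i,p_E\rangle$ by at most $\rho_j$, and the assertion follows.
\end{proof}

The next lemma is a form of monotonicity of the subdifferential that survives a perturbation of the arguments.

\begin{lemma}\label{mono}
Let $\varphi$ be polyhedral with the normals $n_i$, let $\delta>0$, and let $p$ belong to the normal cone of $\delta\Omega$ at $b\in\delta\Omega$. Suppose that
$$
\xi_1-\xi_2=b+\vartheta p+e,\qquad \vartheta\geqslant0,\quad |e|\leqslant\delta .
$$
Then $\langle a_1-a_2,p\rangle\geqslant0$ for all $a_1\in\partial\varphi(\xi_1)$ and $a_2\in\partial\varphi(\xi_2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{set},
\begin{equation}\label{signs}
\langle n_i,p\rangle\,\langle n_i,\xi_1-\xi_2\rangle>0\quad\text{whenever }\langle n_i,p\rangle\neq0 .
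\end{equation}
The set $\partial\varphi(\xi)$ is the convex hull of the gradients on the cells whose closures contain $\xi$. So we may assume that $a_1$ and $a_2$ are such gradients. Move $\xi_1$ and $\xi_2$ slightly into the corresponding cells, preserving (\ref{signs}), so that the segment from $\xi_2$ to $\xi_1$ crosses the hyperplanes one at a time. At a hyperplane orthogonal to $n_i$ the gradient jumps by some $\alpha n_i$, because $\varphi$ is continuous. By convexity, $\alpha\langle n_i,\xi_1-\xi_2\rangle\geqslant0$. Hence $\alpha\langle n_i,p\rangle\geqslant0$ by (\ref{signs}). The sum of the jumps is $a_1-a_2$.
\end{proof}

\section{Convergence Rate of the Quasidifferential Descent Method}

Fix $N=2^q$ with an integer $q\geqslant1$, and fix $h>0$. The method is run in stages:
\begin{equation}\label{steps}
\text{stage }\ell=0,\dots,q-1\text{ consists of }2^{-\ell}N\text{ steps equal to }h_\ell=2^{-\ell}h .
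\end{equation}
The total number of steps is $2N-2$.

\begin{theorem}\label{up}
Let $\Phi\in\mathcal F(M,\kappa,L)$, let $w^*$ be a minimum point, and let $\|w_{(0)}-w^*\|\leqslant D$. Put $\mu=2M(R+1)\sqrt T$. If $4Lh\leqslant1$, then method (\ref{method}) with steps (\ref{steps}) satisfies
\begin{equation}\label{bound}
\Phi(w_{(2N-2)})-\Phi(w^*)\leqslant C_0\Big(\frac{D^2}{Nh}+L\mu^2h^2+\frac{\mu^2h\log_2N}{N}\Big),
\end{equation}
where $C_0$ is an absolute constant. The same is true if $-G(w_{(k)})$ is replaced by any element of $\partial\Phi(w_{(k)})$.
\end{theorem}

\begin{proof}
1) \emph{Normalization.} Put $F^*=\nabla Q(w^*)$. Then $-F^*(t)\in\partial\varphi(w^*(t),t)$ almost everywhere, so $|F^*(t)|\leqslant M$. Replace $\varphi(\xi,t)$ and $Q(w)$ by
$$
\varphi(\xi,t)-\varphi(w^*(t),t)+\langle F^*(t),\xi-w^*(t)\rangle,\qquad Q(w)-Q(w^*)-\langle F^*,w-w^*\rangle .
$$
This changes $\Phi$ by a constant and preserves the normals. Now $P$ and $Q$ are nonnegative and vanish at $w^*$, and $\varphi$ is $2M$-Lipschitz. Since $Q\geqslant0$, we have $\|\nabla Q\|^2\leqslant2LQ\leqslant2L\Phi$.

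\smallskip
2) \emph{One iteration.} Let $\Omega(t)$ be set (\ref{omega}) for the normals $n_i(t)$; it depends measurably on $t$. For $\gamma\in(0,h]$ and $w,y\in X$ put
$$
\Psi_\gamma(w,y)=\frac12\int_0^T\dist\big(w(t)-y(t),\,2M\gamma\,\Omega(t)\big)^2dt,\qquad
\Phi_\gamma(w)=\min_{\|v-w\|\leqslant\mu\gamma}\Phi(v).
$$
The minimum is attained by weak compactness. The functional $\Psi_\gamma(\cdot,y)$ is half the squared distance to a closed convex subset of $X$, so it is convex and has a $1$-Lipschitz gradient. Since $\Omega(t)$ contains zero and lies in the ball of radius $R$,
\begin{equation}\label{compare}
\Psi_\gamma(w,y)\leqslant\tfrac12\|w-y\|^2\leqslant2\Psi_\gamma(w,y)+\mu^2\gamma^2 .
\end{equation}
Let $w'=w-\gamma(a+F)$, where $a\in\partial P(w)$ and $F=\nabla Q(w)$. We prove that for every $y\in X$
\begin{equation}\label{key}
\Psi_\gamma(w',y)\leqslant\Psi_\gamma(w,y)-\gamma\big((1-2L\gamma)\Phi_\gamma(w)-\Phi(y)\big)+L\mu^2\gamma^3 .
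\end{equation}

Write $w-\gamma a-y=b+p$, where $b(t)$ is the projection of the left-hand side onto $2M\gamma\,\Omega(t)$. Then $p(t)$ is normal to this set at $b(t)$, and $p$ is the gradient of $\Psi_\gamma(\cdot,y)$ at $w-\gamma a$. Use convexity between $w-\gamma a$ and $w$, and the Lipschitz gradient between $w-\gamma a$ and $w'$. This gives
\begin{equation}\label{k1}
\Psi_\gamma(w',y)\leqslant\Psi_\gamma(w,y)-\gamma\langle a,p\rangle-\gamma\langle F,p\rangle+\tfrac12\gamma^2\|F\|^2 .
\end{equation}
Put $v=y+p$. Then $w-v=b+\gamma a$ and $|\gamma a(t)|\leqslant2M\gamma$, so $\|w-v\|\leqslant\mu\gamma$. Take $\tilde a\in\partial P(v)$. Lemma~\ref{mono} with $\vartheta=0$ and $\delta=2M\gamma$ gives $\langle a(t)-\tilde a(t),p(t)\rangle\geqslant0$ almost everywhere. Hence
$$
\langle a,p\rangle\geqslant\langle\tilde a,v-y\rangle\geqslant P(v)-P(y).
$$
For the smooth part we have
$$
\langle F,p\rangle=\langle F,v-w\rangle+\langle F,w-y\rangle\geqslant Q(v)-Q(y)-\tfrac12L\mu^2\gamma^2,
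$$
$$
\|F\|^2\leqslant2\|\nabla Q(v)\|^2+2L^2\mu^2\gamma^2\leqslant4L\Phi(v)+2L^2\mu^2\gamma^2 .
$$
Substitute the three estimates into (\ref{k1}). Since $4L\gamma\leqslant1$ and $\Phi(v)\geqslant\Phi_\gamma(w)$, we obtain (\ref{key}).

\smallskip
3) \emph{The stages.} For the proof, append stage $q$, which consists of one step $h_q=h/N$ from $w_{(2N-2)}$. The steps of stage $\ell$ sum to $\tau_\ell=4^{-\ell}Nh$. Let $m_\ell$ be the least value of $\Phi_{h_\ell}$ over the points from which a step of stage $\ell$ is made. Summing (\ref{key}) over stage $0$ with $y=w^*$ gives
\begin{equation}\label{m0}
m_0\leqslant\frac{D^2}{Nh}+2L\mu^2h^2 .
\end{equation}

Let $\ell<q$, and let $m_\ell$ be attained at $w_{(j)}$. Choose $y$ with $\Phi(y)=m_\ell$ and $\|y-w_{(j)}\|\leqslant\mu h_\ell$. Let $\widehat w$ be the point at which stage $\ell+1$ starts. Summing (\ref{key}) from $j$ to the end of stage $\ell$, we get
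$$
\Psi_{h_\ell}(\widehat w,y)\leqslant\tfrac12\mu^2h_\ell^2+\tau_\ell\big(2Lh_\ell m_\ell+L\mu^2h_\ell^2\big).
$$
By (\ref{compare}),
$$
\Psi_{h_{\ell+1}}(\widehat w,y)\leqslant\tfrac12\|\widehat w-y\|^2\leqslant2\mu^2h_\ell^2+\tau_\ell\big(4Lh_\ell m_\ell+2L\mu^2h_\ell^2\big).
$$
Now sum (\ref{key}) over stage $\ell+1$ with the same $y$, and divide by $\tau_{\ell+1}=\tau_\ell/4$. Since $h_\ell^2/\tau_\ell=h/N$,
$$
(1-Lh_\ell)\,m_{\ell+1}\leqslant(1+16Lh_\ell)\,m_\ell+9L\mu^2h_\ell^2+8\mu^2h/N .
$$
We have $Lh_\ell\leqslant1/4$ and $\sum_\ell Lh_\ell\leqslant1/2$, so the product of all the factors $(1+16Lh_\ell)/(1-Lh_\ell)$ is at most $e^9$. Therefore
\begin{equation}\label{mq}
m_q\leqslant e^9\big(m_0+12L\mu^2h^2+8\mu^2qh/N\big).
\end{equation}

Finally, take $v$ with $\Phi(v)=m_q$ at distance at most $\varepsilon=\mu h/N$ from $w=w_{(2N-2)}$. Then
$$
P(w)\leqslant P(v)+\mu\varepsilon,\qquad Q(w)\leqslant Q(v)+\varepsilon\sqrt{2LQ(v)}+\tfrac12L\varepsilon^2\leqslant2Q(v)+L\varepsilon^2 .
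$$
Thus $\Phi(w)\leqslant2m_q+\mu^2h/N+L\mu^2h^2$. Together with (\ref{m0}) and (\ref{mq}), this proves (\ref{bound}).
\end{proof}

For $h=N^{-1/3}/(4L)$ the right-hand side of (\ref{bound}) is $O(N^{-2/3})$. Given $K\geqslant2$, take the largest $N=2^q$ with $2N-2\leqslant K$, and set the remaining steps equal to zero. Then $N>K/4$, and Lemma~\ref{member} yields the following statement.

\begin{corollary}\label{cor}
For every $K\geqslant2$ there are steps $\gamma_0,\dots,\gamma_{K-1}\in[0,1]$, depending only on $K$ and $T$, such that
$$
I(w_{(K)})\leqslant C(n,m,T,a_0,D)\,K^{-2/3}
$$
for every problem (\ref{sys}) with $|A(t)|+|B(t)|\leqslant a_0$ and every $w_{(0)}$ within distance $D$ of a solution.
\end{corollary}

\begin{remark}
The classical analysis uses $\frac12\|w-y\|^2$ in place of $\Psi_\gamma$ and loses a term of order $\gamma^2$ at each iteration. In (\ref{key}) the loss is of order $\gamma^3$, and this accounts for the better exponent.
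\end{remark}

\section{Examples}

Each example has a slow variable that needs a large sum of steps to reach its optimal value. It also has a variable that oscillates across a kink with an amplitude comparable to the step. The two are coupled so that the oscillation pushes the slow variable away from its optimal value, whatever the signs of the residuals are.

\begin{example}\label{ex1}
Let $\beta=250$. Consider the system
\begin{equation}\label{sys3}
\dot x_1=\beta(u_1-u_2),\qquad \dot x_2=2(u_1+u_2)+\sigma u_3,\qquad \dot x_3=\theta\sigma u_3
\end{equation}
with the conditions
$$
x(0)=x(T)=0,\qquad -\Lambda\leqslant u_1,u_2\leqslant0,\qquad |u_3|\leqslant\Lambda .
$$
Here $\sigma,\theta,T\in(0,1]$ and $\Lambda>0$. The point $w=0$ is a solution. The initial point of the method is $x=z=0$, $u(t)=(e^t,2e^t,e^t)$.
\end{example}

\begin{theorem}\label{low1}
There are absolute positive constants $T,\Lambda,\theta,\sigma_0$ with the following property. For every $\sigma\in(0,\sigma_0]$ and all steps $\gamma_k\in[0,1]$, method (\ref{method}) in Example~\ref{ex1} satisfies
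$$
I(w_{(k)})\geqslant\frac{\theta^2T^2}{32}\,\sigma^2\qquad\text{for all }k\leqslant\sigma^{-3}.
$$
In particular, for $K\geqslant1$ and $\sigma=\sigma_0K^{-1/3}$ one has $\min_{k\leqslant K}I(w_{(k)})\geqslant cK^{-2/3}$ with an absolute constant $c>0$.
\end{theorem}

\begin{proof}
The constants are chosen in the order $T,\Lambda,\theta,\sigma_0$.

\smallskip
1) \emph{The iteration.} Write (\ref{sys3}) as $\dot x=Bu$, so that $r=z-Bu$, and put $s_i=\sign r_i$. Let $\eta_j$ equal $1$ where $u_j$ is above its upper bound, $-1$ where it is below its lower bound, and $0$ elsewhere. Then
\begin{equation}\label{iter}
x'=x-\gamma(x-Vz),\qquad z'=z-\gamma(s+F),\qquad u'=u+\gamma(B^\top s-\eta),
\end{equation}
where $F=T\av z-V^*(x-Vz)$.

Indeed, suppose that $x$, $z$ and $u-u_{(0)}$ are piecewise polynomial. Each $r_i$ and each $u_j$ is then a nonzero multiple of $e^t$ plus a piecewise polynomial, so it takes any given value at only finitely many points. Hence the subgradient is unique, (\ref{iter}) holds, and the next iterate has the same form. We discard the countably many moments $t$ at which some iterate lies on a kink. In particular, $|s_i|=1$ from now on.

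\smallskip
2) \emph{Bounds valid at all iterations.} The nonsmooth integrand $\varphi$ of $I$ depends only on $(z,u)\in\R^6$. By Lemma~\ref{member}, its constants $M$ and $\kappa$ can be taken independent of $\sigma,\theta,\Lambda,T$. Let $\Omega$ be its set (\ref{omega}), and put
$$
\delta=2M+5,\qquad C_1=\delta R(6,\kappa)+2,\qquad T=\min\{1/40,\,1/C_1\}.
$$
Introduce $\zeta=z+V^*x$. By (\ref{iter}),
\begin{equation}\label{zeta}
\zeta'=\zeta-\gamma(s+T\av z).
\end{equation}
We prove by induction that for all $t,\bar t$ and $i$
\begin{equation}\label{ind}
|x(t)|\leqslant4,\qquad T|\av z_i|\leqslant\tfrac32,\qquad v:=\big(\zeta(t)-\zeta(\bar t),\,u(t)-u(\bar t)\big)\in\delta\Omega .
\end{equation}
This holds initially, because then $x=z=0$ and $|v|\leqslant5\leqslant\delta$.

Assume (\ref{ind}). Then $|V^*x|\leqslant4T\leqslant1$, so
\begin{equation}\label{osc}
|z(t)-\av z|\leqslant C_1,\qquad |u(t)-\av u|\leqslant C_1 .
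\end{equation}
It follows that $|Vz|\leqslant\frac32\sqrt3+TC_1\leqslant4$, and hence
\begin{equation}\label{force}
|V^*(x-Vz)|\leqslant8T\leqslant\tfrac15,\qquad |F_i|\leqslant2 .
\end{equation}
Since $\gamma\leqslant1$, the function $x'$ is a convex combination of $x$ and $Vz$, so $|x'|\leqslant4$. Also,
$$
T|\av z_i'|\leqslant(1-\gamma T)\tfrac32+\gamma T\cdot\tfrac65\leqslant\tfrac32 .
$$
Let $a(t)=(s,\eta-B^\top s)(t)$ be the gradient of $\varphi$ at $(z(t),u(t))$. By (\ref{iter}) and (\ref{zeta}), $v'=v-\gamma(a(t)-a(\bar t))$. Write $v'=b+p$, where $b$ is the projection of $v'$ onto $\delta\Omega$. The vector $(z,u)(t)-(z,u)(\bar t)$ differs from $v'$ by at most $2+2M\leqslant\delta$. Lemma~\ref{mono} with $\vartheta=1$ gives $\langle a(t)-a(\bar t),p\rangle\geqslant0$. Therefore
$$
|p|^2=\langle v'-b,p\rangle\leqslant\langle v-b,p\rangle\leqslant0,
$$
where the last inequality holds because $v\in\delta\Omega$. So $v'\in\delta\Omega$, and the induction is complete.

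By (\ref{iter}), the residuals satisfy $r_i'=r_i-\gamma g_i$, where
\begin{align*}
g_1&=(1+2\beta^2)s_1-\beta(\eta_1-\eta_2)+F_1,\\
g_2&=(9+\sigma^2)s_2+\theta\sigma^2s_3-2(\eta_1+\eta_2)-\sigma\eta_3+F_2,\\
g_3&=(1+\theta^2\sigma^2)s_3+\theta\sigma^2s_2-\theta\sigma\eta_3+F_3 .
\end{align*}
By (\ref{force}), $0<s_1g_1\leqslant4\beta^2$ and $2\leqslant s_2g_2\leqslant18$. Thus $r_1$ and $r_2$ move towards zero and overshoot it by at most $4\beta^2$ and $18$ respectively. In view of their initial values, at all iterations
\begin{equation}\label{res}
|r_1|\leqslant4\beta^2,\qquad |r_2|\leqslant18,\qquad (r_2')^2\leqslant r_2^2-4\gamma|r_2|+324\gamma^2 .
\end{equation}

\smallskip
3) \emph{The passage of $\av u_3$ from $1$ to $1/2$.} Initially $\av u_3\geqslant1$. Suppose that $\av u_3<1/2$ at some iteration, and let $k_2$ be the first such iteration. Let $k_1$ be the last iteration before $k_2$ with $\av u_3\geqslant1$. Our aim is to show that $k_2>\sigma^{-3}$.

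One step changes $u_3$ by at most $3$, so $|\av u_3|\leqslant4$ for $k_1\leqslant k\leqslant k_2$. For these $k$, estimates (\ref{ind}) and (\ref{osc}) bound $z$, $\zeta$ and $u_3$. Then (\ref{res}) and the equalities
\begin{equation}\label{rows}
\beta(u_1-u_2)=z_1-r_1,\qquad 2(u_1+u_2)=z_2-r_2-\sigma u_3,\qquad z_3=r_3+\theta\sigma u_3
\end{equation}
bound $u_1$, $u_2$ and $r_3$. All these bounds are absolute; in particular, they do not depend on $\Lambda$. Choose $\Lambda$ greater than the bound obtained for $|u|$. Then for $k_1\leqslant k\leqslant k_2$ we have $\eta_3=0$, and $\eta_j$ is the indicator of $\{u_j>0\}$ for $j=1,2$.

Below, sums are taken over $k_1\leqslant k<k_2$, and $O(1)$ denotes quantities bounded independently of $\sigma$, $\theta$ and the steps. Put
$$
\tau=\sum\gamma,\quad \omega=\sum\gamma^2,\quad H=\sum\gamma\av(\eta_1+\eta_2),\quad S_i=\sum\gamma\av s_i,\quad Z_i=T\sum\gamma\av z_i .
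$$
Summation of (\ref{zeta}) gives $S_i=-Z_i+O(1)$. The total change of $\av(u_1+u_2)$ equals $4S_2-H$ and is bounded. Hence
\begin{equation}\label{S2}
S_2=\tfrac14H+O(1),\qquad -Z_2=\tfrac14H+O(1).
\end{equation}
The total change of $\av u_3$ equals $\sigma(S_2+\theta S_3)$ and is at most $-1/2$. So
\begin{equation}\label{A}
\frac1{2\sigma}+\frac H4\leqslant\theta Z_3+O(1).
\end{equation}

\smallskip
4) \emph{An upper estimate of $Z_3$.} Let $\sigma\leqslant1/2$. By (\ref{rows}) and (\ref{force}),
$$
g_3=(1+\theta^2\sigma^2)s_3+T\av r_3+e,\qquad |e|\leqslant\sigma^2+4T\sigma+\tfrac15\leqslant\tfrac12 .
$$
Hence $\av(r_3g_3)\geqslant\frac12\av|r_3|$. Since $|g_3|\leqslant4$, we get
$$
\av\big((r_3')^2\big)\leqslant\av(r_3^2)-\gamma\av|r_3|+16\gamma^2 .
$$
Thus $\sum\gamma\av|r_3|\leqslant16\omega+O(1)$. By the last equality in (\ref{rows}) and $4T\leqslant1$,
\begin{equation}\label{B}
Z_3\leqslant16\omega+\sigma\tau+O(1).
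\end{equation}

\smallskip
5) \emph{A lower estimate of $H$.} Put $y=u_1-u_2$. Then $y'-y=\gamma(2\beta s_1-\eta_1+\eta_2)$, and the modulus of this increment lies between $\beta\gamma$ and $3\beta\gamma$. So $(y')^2\geqslant y^2-6\beta\gamma|y|+\beta^2\gamma^2$, and
$$
\sum\gamma\av|y|\geqslant\tfrac16\beta\omega-O(1).
$$
On the other hand, $|u_j|=2(u_j)_+-u_j$, so by (\ref{rows})
$$
|y|\leqslant|u_1|+|u_2|\leqslant2\Lambda(\eta_1+\eta_2)+\tfrac12(r_2-z_2+\sigma u_3).
$$
By (\ref{res}), $\sum\gamma\av|r_2|\leqslant81\omega+O(1)$. Using (\ref{S2}), we obtain
$$
\sum\gamma\av|y|\leqslant C_2H+\tfrac{81}2\omega+2\sigma\tau+O(1),\qquad C_2=2\Lambda+\frac1{8T}\geqslant5 .
$$
Since $\beta/6-81/2>1$, the two estimates give
\begin{equation}\label{C}
\omega\leqslant C_2H+2\sigma\tau+O(1).
\end{equation}

\smallskip
6) \emph{The number of steps.} Choose $\theta=1/(128C_2)$. By (\ref{C}), $H/4\geqslant32\theta\omega-64\theta\sigma\tau-O(1)$. Substituting this and (\ref{B}) into (\ref{A}), we get
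$$
\frac1{2\sigma}-O(1)\leqslant\theta\sum\big(65\sigma\gamma-16\gamma^2\big)\leqslant67\,\theta\sigma^2k_2 .
$$
Choose $\sigma_0\leqslant1/2$ so that the left-hand side is at least $1/(4\sigma)$ for $\sigma\leqslant\sigma_0$. As $268\,\theta<1$, it follows that $k_2>\sigma^{-3}$.

Thus $\av u_3\geqslant1/2$ for all $k\leqslant\sigma^{-3}$. For these $k$,
$$
\int_0^Tz_3\,dt-\int_0^Tr_3\,dt=\theta\sigma T\av u_3\geqslant2\alpha,\qquad \alpha=\tfrac14\theta\sigma T .
$$
One of the two integrals has modulus at least $\alpha$, so $I\geqslant\min\{\alpha,\alpha^2/2\}=\theta^2T^2\sigma^2/32$.
\end{proof}

In this example $n=m=3$, the horizon is fixed, $|B|\leqslant400$ and $\|w_{(0)}\|\leqslant1$. So Theorem~\ref{low1} matches Corollary~\ref{cor} up to a constant factor.

The next example does not depend on $K$ and admits steps of any length.

\begin{example}\label{ex2}
Let $T=1$, $\dot x=u_1$ and $x(0)=x(1)=0$, with unrestricted controls $u_1,u_2$. Put
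$$
\psi(s)=\min\{s_+,1\},\qquad \chi(s)=\int_0^s\psi(\tau)\,d\tau,\qquad \sigma=\sigma(t)=e^{-1/t},
$$
$$
f_0(u,t)=\sigma^2\Big(\chi\Big(\frac{u_1}\sigma-u_2\Big)+\chi\Big(-\frac{u_1}\sigma-u_2\Big)+\frac14\chi(u_2)\Big),\qquad f_0(u,0)=0 .
$$
This integrand is continuous, nonnegative and convex in $u$, and its gradient in $u$ is $3$-Lipschitz. The functional $\Phi=J+I$ has the minimum $\Phi(0)=0$, so Theorem~\ref{up} applies by Remark~\ref{lagr}. The initial point is $x=0$, $z(t)=1/(2-t)$, $u=(0,3)$.
\end{example}

\begin{theorem}\label{low2}
There is $c>0$ such that in Example~\ref{ex2}, for all steps $\gamma_k\geqslant0$ and all $K\geqslant1$,
$$
\Phi(w_{(K)})\geqslant c\,K^{-2/3}(1+\ln K)^{-2}.
$$
\end{theorem}

\begin{proof}
Put $\psi_\pm=\psi(\pm u_1/\sigma-u_2)$ and $s=\sign(z-u_1)$. If $z\ne u_1$ almost everywhere, then $x$ and $z$ are updated as in (\ref{iter}), and
\begin{equation}\label{iter2}
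u_1'=u_1+\gamma\big(s-\sigma(\psi_+-\psi_-)\big),\qquad u_2'=u_2-\gamma\sigma^2\xi,\qquad \xi=\tfrac14\psi(u_2)-\psi_+-\psi_- .
\end{equation}

We first check that $z-u_1$ has finitely many zeros at every iteration. Suppose that $(0,1]$ splits into finitely many intervals on each of which $u_1,u_2$ are polynomials in $\sigma(t)$, while $x$ and $z-1/(2-t)$ have the form $p_1(t)+p_2(t)\ln(2-t)$ with polynomials $p_1,p_2$. This holds initially. The expression for $z-u_1$ on any such interval is analytic on $(0,2)$ and is unbounded as $t\to2$, so its zeros are isolated. They do not accumulate at $0$ either: $u_1$ differs from a constant by $O(e^{-1/t})$, while $z$ minus this constant is analytic at $0$ and is not identically zero. Hence $s$ is piecewise constant. The functions $\sigma\psi_\pm$ and $\psi(u_2)$ are piecewise polynomial in $\sigma$, and integration preserves the form $p_1+p_2\ln(2-t)$ and takes $1/(2-t)$ to this form. So the next iterate has the same structure.

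Fix $t>0$ at which $|s|=1$ for all iterations. Since $\sigma<1/2$, formula (\ref{iter2}) gives $\gamma/2\leqslant|u_1'-u_1|\leqslant3\gamma/2$. We claim that
\begin{equation}\label{rect}
\gamma\xi\leqslant\tfrac12\big(|u_1'|-|u_1|\big)+\sigma(u_2+1)_+ .
\end{equation}
If $|u_1|\geqslant\sigma(u_2+1)$, then one of $\psi_\pm$ equals $1$, so $\xi\leqslant-3/4$, while $|u_1'|-|u_1|\geqslant-3\gamma/2$. Otherwise $\xi\leqslant1/4$ and $|u_1'|-|u_1|\geqslant\gamma/2-2|u_1|\geqslant\gamma/2-2\sigma(u_2+1)$. In both cases (\ref{rect}) holds.

Put $W=u_2+1+\sigma^2|u_1|/2$; initially $W=4$. As long as $W>0$, inequality (\ref{rect}) gives
$$
W'\geqslant W-\sigma^3(u_2+1)_+\geqslant(1-\sigma^3)W .
$$
If $K\sigma^3\leqslant1/4$, then $W\geqslant3$ at iteration $K$. If $u_2\geqslant1$ there, then $f_0\geqslant\sigma^2/8$. Otherwise $|u_1|\geqslant2/\sigma^2$, so $|u_1|/\sigma-u_2\geqslant1$ and $f_0\geqslant\sigma^2/2$.

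Let $\ell=1+\frac13\ln K$. For $t\in[1/(\ell+1),1/\ell]$ we have $e^{-2}K^{-1/3}\leqslant\sigma\leqslant e^{-1}K^{-1/3}$, so $K\sigma^3\leqslant1/4$. Integration over this interval gives
$$
\Phi(w_{(K)})\geqslant\frac{K^{-2/3}}{8e^4\,\ell(\ell+1)} .
$$
\end{proof}

The last example shows that Theorem~\ref{up} depends on the separation of $x$ and $z$.

\begin{example}\label{ex3}
Let $T=2$, $\sigma\in(0,1]$, $b(t)=(1-t)_+$ and $\rho(t)=(t-1)_+$. Consider the Lagrange problem
$$
\dot x=\sigma b(t)u_2,\qquad x(0)=0,\qquad f_0(x,u,t)=|u_1|+\rho(t)\max\{|u_1|-x,\ x/2\},
$$
with a free right endpoint and unrestricted controls. Here $f_0\geqslant0$, and $w=0$ is a solution. The kinks of $J+I$ lie on the hyperplanes $u_1=0$, $u_1=\pm3x/2$ and $z=\sigma b(t)u_2$. The first three normals are constant and are orthogonal to the fourth. So Theorem~\ref{up} gives the rate $O(K^{-2/3})$ for $J+I$ from bounded initial points, uniformly in $\sigma$.

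Without separation one substitutes $x=Vz$ and minimizes
$$
\mathcal J(z,u)=\int_0^2f_0(Vz,u,t)\,dt+\int_0^2|z-\sigma bu_2|\,dt .
$$
This functional is convex, is Lipschitz uniformly in $\sigma$, and has minimum zero. The initial point is $z=\sigma b$, $u(t)=(e^t,1)$.
\end{example}

\begin{theorem}\label{low3}
Let $K\geqslant1$ and $\sigma=K^{-1/2}$ in Example~\ref{ex3}. For all steps $\gamma_k\geqslant0$, method (\ref{method}) applied to $\mathcal J$ satisfies $\mathcal J(z_{(k)},u_{(k)})\geqslant\frac3{32}K^{-1/2}$ for all $k\leqslant K$.
\end{theorem}

\begin{proof}
We show by induction that $z=\sigma bu_2$ and that $u_1-e^t$ is piecewise affine. Under these assumptions $Vz$ equals a constant $y$ on $[1,2]$, and $u_1\ne0$, $|u_1|\neq3y/2$ almost everywhere. Put $\xi=-1$ where $|u_1|>3y/2$, and $\xi=1/2$ elsewhere.

The first integral in $\mathcal J$ is then G\^ateaux differentiable. Its gradient in $u_1$ is $(1+\rho)\sign u_1$ where $\xi=-1$, and $\sign u_1$ elsewhere. Its gradient in $z$ is $F=V^*(\rho\xi)$, and $|F|\leqslant1/2$. So the $(z,u_2)$-components of the subgradients of $\mathcal J$ are $(F+s,-\sigma bs)$ with $|s(t)|\leqslant1$. The least norm is attained at $s=-F/(1+\sigma^2b^2)$, whence
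$$
z'=z-\gamma\frac{\sigma^2b^2F}{1+\sigma^2b^2},\qquad u_2'=u_2-\gamma\frac{\sigma bF}{1+\sigma^2b^2}.
$$
Both assumptions are preserved. Since $F$ is constant on $[0,1]$,
$$
y'=y-\gamma\nu\int_1^2\rho\,\xi\,dt,\qquad \nu=\int_0^1\frac{\sigma^2b^2}{1+\sigma^2b^2}\,dt\leqslant\frac{\sigma^2}3 .
$$

Where $\xi=-1$, we have $|u_1'|-|u_1|\geqslant-2\gamma$. Elsewhere $|u_1'|-|u_1|\geqslant\gamma-2|u_1|\geqslant\gamma-3y$. In both cases
$$
\gamma\xi\leqslant\tfrac12\big(|u_1'|-|u_1|\big)+\tfrac32y_+ .
$$
Put $W=y+\frac\nu2\int_1^2\rho|u_1|\,dt$; initially $W\geqslant\sigma/2$. As long as $W>0$, we get $W'\geqslant W-\frac34\nu y_+\geqslant(1-\sigma^2/4)W$. Thus $W\geqslant3\sigma/8$ for $k\leqslant K=\sigma^{-2}$. It remains to note that $\mathcal J\geqslant\int_1^2|u_1|\,dt+y/4\geqslant W/4$.
\end{proof}

\section{Discussion}

The exponent $2/3$ comes from two requirements. A slow direction along which the functional varies by $\varepsilon$ needs steps whose sum is of order $1/\varepsilon$. Oscillations of amplitude $\gamma$ act on the smooth part of the functional like an error of order $\gamma^2$, so the useful steps are of order $\sqrt\varepsilon$ at most. This leads to $\varepsilon^{-3/2}$ iterations. Theorem~\ref{up} shows that polyhedral kinks cause no further loss. Theorem~\ref{low1} shows that no arrangement of steps from $[0,1]$ cancels the effect of the oscillations.

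The obstacle lies in the directions and not in the functional. After the separation of variables, the proximal mapping of $P$ is also computed independently at each time moment, by a convex problem of dimension $2n+m$. The accelerated proximal method of \citet{BT} then has the rate $O(K^{-2})$. So a faster worst-case rate for linear systems is available at a similar cost per iteration, but only by changing the iteration.

Theorem~\ref{up} also has a finite-dimensional consequence. Applied to functions constant in $t$, it gives the rate $O(K^{-2/3})$ for the plain subgradient method on the sum of a convex polyhedral function and a convex function with Lipschitz gradient in $\R^d$, provided that the minimum is attained. Least squares with an $\ell_1$ penalty is an example.

The results have the following limits.
\begin{enumerate}
\item[1)] The directions are exact. Their interpolation from a finite grid, used in the computations of \citet{F1}, is not analyzed.
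\item[2)] The problem in Theorem~\ref{low1} depends on $K$, and the steps lie in $[0,1]$. For point-to-point problems without a cost functional, the best exponent for a fixed problem, or with unbounded steps, remains open.
\item[3)] Theorem~\ref{low3} compares the rates at which two different functionals can be minimized. They weigh errors differently, so it does not assert that separation gives more accurate controls.
\item[4)] The constants have not been optimized. The number $R(d,\kappa)$ grows exponentially with $d$, and the constant in Theorem~\ref{low1} is very small.
\end{enumerate}

\section{Conclusion}

For solvable linear point-to-point problems with bounded data, quasidifferential descent with exact directions and steps from $[0,1]$ has the best worst-case exponent $2/3$. An explicit predetermined schedule attains it, and already for three states and three controls no step rule improves it. For the convex Lagrange problems considered, the exponent cannot be raised even on a single problem and with steps of arbitrary length. Without separating the trajectory from its derivative, it can fall to the classical value $1/2$.

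\begin{thebibliography}{}

\bibitem[Beck \& Teboulle(2009)]{BT} {\it Beck A., Teboulle M.} A fast iterative shrinkage-thresholding algorithm for linear inverse problems // SIAM J. Imaging Sci. 2009. V. 2. no. 1. P. 183--202.

\bibitem[Beretta et al.(2026)]{BCCP} {\it Beretta G., Cesari T., Colomboni R., Paudice A.} A minimax analysis of the last iterate of the subgradient method in finite dimension // arXiv:2607.15980.

\bibitem[Demyanov \& Malozemov(1990)]{DM} {\it Demyanov V. F., Malozemov V. N.} Introduction to minimax. 1990. New York: Dover.

\bibitem[Demyanov \& Rubinov(1990)]{DR} {\it Demyanov V. F., Rubinov A. M.} Foundations of nonsmooth analysis and quasidifferential calculus. 1990. Moscow: Nauka. (in Russian)

\bibitem[Dupuis \& Ishii(1991)]{DI} {\it Dupuis P., Ishii H.} On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications // Stochastics and Stochastics Reports. 1991. V. 35. P. 31--62.

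\bibitem[Fominyh(2022a)]{F1} {\it Fominyh A. V.} Method of quasidifferential descent in the problem of bringing a nonsmooth system from one point to another // arXiv:2205.00223.

\bibitem[Fominyh(2022b)]{F2} {\it Fominyh A. V.} The subdifferential descent method in a nonsmooth variational problem // arXiv:2205.01093.

\bibitem[Jain, Nagaraj \& Netrapalli(2021)]{JNN} {\it Jain P., Nagaraj D., Netrapalli P.} Making the last iterate of SGD information theoretically optimal // SIAM J. Optim. 2021. V. 31. no. 2. P. 1108--1130.

\bibitem[Jeong \& Hong(2026)]{JH} {\it Jeong Y., Hong Y.} Silver rate is sharp for gradient descent // arXiv:2611.30100.

\bibitem[Johnstone \& Moulin(2017)]{JM} {\it Johnstone P. R., Moulin P.} Faster subgradient methods for functions with H\"olderian growth // arXiv:1704.00196.

\bibitem[Nemirovsky \& Yudin(1983)]{NY} {\it Nemirovsky A. S., Yudin D. B.} Problem complexity and method efficiency in optimization. 1983. New York: Wiley.

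\bibitem[Rockafellar(1971)]{Rock} {\it Rockafellar R. T.} Integrals which are convex functionals, II // Pacific J. Math. 1971. V. 39. P. 439--469.

\bibitem[Scagliotti \& Colli Franzone(2023)]{SC} {\it Scagliotti A., Colli Franzone P.} A subgradient method with constant step-size for $\ell_1$-composite optimization // arXiv:2302.12105.

\bibitem[Shamir \& Zhang(2013)]{SZ} {\it Shamir O., Zhang T.} Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes // Proc. 30th International Conference on Machine Learning. 2013. P. 71--79.

\bibitem[Sharifnassab, Tsitsiklis \& Golestani(2020)]{STG} {\it Sharifnassab A., Tsitsiklis J. N., Golestani S. J.} Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems // IEEE Trans. Automat. Control. 2020. V. 65. no. 3. P. 1057--1072.

\bibitem[Shor(1985)]{Shor} {\it Shor N. Z.} Minimization methods for non-differentiable functions. 1985. Berlin: Springer.

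\bibitem[Stich \& Karimireddy(2020)]{SK} {\it Stich S. U., Karimireddy S. P.} The error-feedback framework: SGD with delayed gradients // J. Mach. Learn. Res. 2020. V. 21.

\bibitem[Zamani \& Glineur(2023)]{ZG} {\it Zamani M., Glineur F.} Exact convergence rate of the last iterate in subgradient methods // arXiv:2307.11134.

\end{thebibliography}
\end{document}
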